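# The Exact Cost of Compressed Genotyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pooled carrier screen spends two resources, barcodes and sequence reads. We determine the asymptotically exact trade-off between them on the compositional channel with confounding errors. Suppose that about $n^\theta$ of $n$ specimens are carriers and that $t=n^\tau$ pools are allowed, where $0<\theta<\tau<1$. We show that identifying every carrier has a sharp threshold at an explicit constant times $(n^2/t)\log n$ reads. The lower bound holds for all non-adaptive designs, with arbitrary aliquots and sequencing depths. It is attained by a design of bounded weight with unequal query windows, decoded by a single linear program. We also find the constant when the weight is capped and when the schedule is adaptive.

## I. INTRODUCTION

A carrier screen looks for the few members of a large population who hold one copy of a risk allele. A sequencer can process all the specimens together, but it can trace a read only to a barcode, and barcoding every specimen is expensive. Erlich, Gordon, Brand, Hannon and Mitra [1] proposed to barcode overlapping pools instead. They modeled the sequencer by the *compositional channel*, and they called the search for the cheapest screen the *minimal genotyping problem*.

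Their design guarantee is disjunctness, which uses only the presence or absence of an allele in each pool and assumes error-free reads. They studied read errors and finite depth by simulation. They closed by asking for a fuller theory of the channel and for a less conservative recovery condition.

Read errors change the economics of pooling. With fewer barcodes the pools are larger, and the trace of a carrier is fainter against the background of misread molecules. This leads to the question of this paper: *given the number of barcodes, how many reads does the best possible screen need, and what does that screen look like?*

For a read error rate $\varepsilon$, we prove that the answer is

$$
R=(1+o(1))\,\frac{8\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2}\;\Lambda^2\;\frac{n^2\log n}{t},
$$

where $\Lambda=\Lambda(\theta,\tau)$ is the value of an explicit finite optimization problem. Three features of the answer bear on the program of [1].

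- Light weight was imposed there as a laboratory constraint. Bounded weight turns out to be optimal among all designs.
- An optimal design can use equal aliquots within each pool and a common depth. Its query groups generally have different sizes.
- A linear program attains the information-theoretic threshold, including the constant.

### A. Related work

Shental, Amir and Zuk [2] studied compressed sensing designs for the same application and simulated the effects of coverage and barcodes. The combinatorial theory goes back to Kautz and Singleton [3]. Group testing with few tests per item was analyzed in [4]. Sharp thresholds with efficient decoders are known for ordinary and threshold group testing [5], [6], and noisy count measurements are treated in [7]–[9]. In [4]–[9] the resource is the number of tests under a prescribed noise model. Here the design also decides how a common budget of reads is divided.

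Compressed sensing under Poisson noise [10], [11] has a similar budget and gives estimation rates for certain classes of matrices. We know of no earlier sharp threshold for the barcode–read trade-off over all designs.

Several ingredients have precedents. The constant $E_0$ below is the exact-recovery threshold of the Gaussian sequence model [12]. The two branches of $E_1$ correspond to the two branches of the error exponent of orthogonal signals [13]. One half of our converse is a change of measure in the spirit of [14]. The decoder follows the idea of linear programming decoding [15], and the adaptive schedule follows sequential thresholding [16]. The main new steps are the full family of constraints $E_j$, their necessity for arbitrary designs, and the proof that they suffice for the linear program.

Section II sets up the model and states the main theorem. Section III proves the lower bound, gives the design and treats adaptive schedules. Section IV analyzes the decoder. Section V evaluates the constants, and Section VI concludes.

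## II. THE SCREENING PROBLEM – PRELIMINARIES

### A. Notations

Fix $0<\theta<\tau<1$ and $0<\varepsilon<1/2$. Logarithms are natural. Put

$$
L=\log n,\qquad k=n^\theta,\qquad t=\lfloor n^\tau\rfloor,\qquad \kappa=\frac{8\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2}.
$$

Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. We write $x_+=\max(x,0)$.

### B. The Compositional Channel

Each specimen is a carrier independently with probability $k/n$. Let $X\subseteq[n]$ be the set of carriers. A *pool* $a$ has shares $\varphi_{ai}\ge0$ with $\sum_i\varphi_{ai}=1$, and an integer depth $\beta_a\ge1$. A read samples a molecule from the pool and reports the wrong allele with probability $\varepsilon$. Half of a carrier's molecules are mutant. Given $X$, the numbers of mutant reads are therefore independent, with

$$
Y_a\sim \mathrm{Bin}\Big(\beta_a,\ \varepsilon+(\tfrac12-\varepsilon)\sum_{i\in X}\varphi_{ai}\Big).
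$$

This is the two-allele channel of [1] with symmetric confounding errors, extended to arbitrary shares and depths.

A *design* has at most $t$ pools and uses $R=\sum_a\beta_a$ reads. Its *weight* is the largest number of pools in which one specimen has a positive share. Its *cost* is

$$
C=\frac{Rt}{\kappa n^2L}.
$$

A screen *succeeds* if its decoder outputs $X$ exactly.

The opposite range $\tau<\theta$ is of no interest. The success probability is at most $(R+1)^te^{-k}$, so polynomially many reads never suffice there.

### C. Amplitudes

Define the *amplitude* of specimen $i$ in pool $a$, and the scale of that pool, by

$$
\alpha_{ai}=\varphi_{ai}\sqrt{\frac{\beta_a}{\kappa L}},\qquad g_a=\sqrt{\frac{2\varepsilon(1-\varepsilon)L}{\beta_a}}.
$$

Let $\alpha_i=(\alpha_{ai})_a$ and $\alpha(S)=\sum_{i\in S}\alpha_i$. For a vector $\mu$ with $0\le\mu\le\alpha([n])$, let $P_\mu$ be the product of the laws $\mathrm{Bin}(\beta_a,\varepsilon+g_a\mu_a)$. Given $X$, the output has law $P_{\alpha(X)}$. By the definitions and Cauchy–Schwarz,

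$$
\|\alpha([n])\|_2^2=\frac{Cn^2}{t},\qquad \sum_i\|\alpha_i\|_1\le n\sqrt C. \tag{1}
$$

We generate the output from independent variables $\xi_a\sim N(0,1/(2L))$, which are also independent of $X$ and of the design. The count $Y_a$ is the quantile of its binomial law at the level that $\xi_a$ occupies in its normal law.

**Lemma 1.** *Fix $K>0$.*

*(a) There is a constant $C_K$ such that $\mathbb E_\mu (P_\mu(Y)/P_{\mu'}(Y))^K\le n^{C_K\|\mu-\mu'\|_2^2}$ for all $\mu,\mu'$.*

*(b) Suppose that $g_a\to0$, that $|\xi_a|\le K$, and that the true amplitude $\mu_a$ and another value $\mu'_a$ lie in $[0,K]$. Then, uniformly,*

$$
\frac1L\log\frac{P_{\mu'_a}(Y_a)}{P_{\mu_a}(Y_a)}=\xi_a^2-(\xi_a+\mu_a-\mu'_a)^2+o(1).
$$

The proof is in the Appendix.

### D. The Cost of a Screen

For integers $j\ge0$ and $\sigma\in[0,\theta]$, put

$$
w_*=\frac{1-\theta}{\tau-\theta},\qquad \Delta_j=1-\theta-j(\tau-\theta),\qquad \nu_j(\sigma)=1-\sigma-j(\tau-\sigma).
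$$

Note that $w_*>1$.

**Definition 2.** For $0\le j\le w_*$, let $E_j$ be the maximum of $(y+z)^2$ over real $y,z$ and $\sigma\in[0,\theta]$ subject to

$$
z^2\le\theta-\sigma,\qquad y^2+z^2\le\theta-\sigma+\nu_j(\sigma). \tag{2}
$$

Informally, noise weakens $n^\sigma$ carriers by $z$ and strengthens some non-carriers by $y$. These non-carriers can account for the $j$ strongest pools of the weakened carriers. The remaining pools must then tell the two sets apart.

**Lemma 3.** *The system (2) has no solution for $j>w_*$. Otherwise $E_0=(1+\sqrt\theta)^2$,*

$$
E_1=\begin{cases}(\sqrt\theta+\sqrt{1-\tau})^2,&\theta+\tau\le1,\\ 2(1+\theta-\tau),&\theta+\tau>1,\end{cases}
$$

*and for $j\ge2$,*

$$
E_j=\begin{cases}(\sqrt\theta+\sqrt{1-j\tau})^2,&\Delta_j> j(j-1)\theta,\\ \frac{j}{j-1}\Delta_j,&\Delta_j\le j(j-1)\theta.\end{cases}
$$

*Unless $j=1$ and $\theta+\tau>1$, there are $y,z\ge0$ with*

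$$
(y+z)^2=E_j,\qquad z^2\le\theta,\qquad y^2+(j-1)z^2=\Delta_j. \tag{3}
$$

*Proof.* The second bound in (2) equals $1+\theta-j\tau+(j-2)\sigma$. For $j\le1$ the best choice is $\sigma=0$. For $j\ge2$ it is $\sigma=\theta-z^2$, which turns (2) into $z^2\le\theta$ and $y^2+(j-1)z^2\le\Delta_j$. This is impossible when $\Delta_j<0$.

In each remaining case we maximize $y+z$ on an ellipse cut by $z^2\le\theta$. The maximum is at the Cauchy–Schwarz point if that point is allowed, and at $z^2=\theta$ otherwise. ∎

**Definition 4.** A *profile* is a finite vector $\lambda_1\ge\lambda_2\ge\dots\ge0$. Its *tail energies* are $T_j(\lambda)=\sum_{l>j}\lambda_l^2$. It is *admissible* if $T_j(\lambda)\ge E_j$ for all $0\le j<w_*$. Let

$$
\Lambda_w=\inf\{\|\lambda\|_1:\ \lambda\text{ is admissible and has at most }w\text{ entries}\}.
$$

We allow $w=\infty$ and write $\Lambda=\Lambda_\infty$. The tail energies of a specimen are those of its sorted amplitudes.

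**Theorem 5.**

*(a) Let $1\le w\le\infty$. For designs of weight at most $w$ with $\limsup C<\Lambda_w^2$, the success probability of every decoder tends to zero.*

*(b) Let $w>w_*$ be finite and let $C_0>\Lambda_w^2$. There are designs of weight $w$ and cost at most $C_0$ for which a linear program of polynomial size outputs $X$ whp.*

*(c) $\Lambda=\Lambda_w$ for all sufficiently large finite $w$.*

Thus $\Lambda^2$ is the sharp threshold over all designs. For $w<w_*$ we have $\Lambda_w=\infty$, so no bounded cost suffices.

## III. QUERY DESIGN

### A. Constraints on Every Design

**Theorem 6.** *Fix $j<w_*$ and $0<r<1$. Suppose that $C=O(1)$ and that $\Omega(n)$ specimens have $T_j\le rE_j$. Then the success probability of every decoder tends to zero.*

*Proof.* It suffices to show that every subsequence of values of $n$ has a further subsequence on which the claim holds. We may take the decoder to be deterministic.

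**Step 1: a uniform class of specimens.** Start with the specimens in the hypothesis. By (1), for a large constant $M$ there remain $\Omega(n)$ of them that satisfy

$$
\|\alpha_i\|_1\le M,\qquad \langle\alpha_i,\alpha([n])\rangle\le \frac{nL}{t},\qquad \max_a\varphi_{ai}\le\frac{tL}{n}. \tag{4}
$$

Indeed, the last two conditions exclude only $O(n/L)$ specimens.

Choose $\delta>0$ with $3\delta<(1-r)\theta$ and $(j+3)\delta<(1-r)\Delta_j$. Put $K=4/\delta$. Choose $\eta>0$ with $2C_K\eta M\le1$ and $5\eta M\le\delta$.

Round every amplitude down to a multiple of $\eta$. Only boundedly many profiles result. After passing to a subsequence, there are a fixed profile $\lambda_1\ge\dots\ge\lambda_m\ge\eta$, possibly empty, and a class $I$ of $\Omega(n)$ specimens with

$$
\alpha_i=\sum_{l=1}^m\lambda_l\mathbf e_{h_l(i)}+d_i,\qquad 0\le d_{ai}\le\eta,\qquad \|d_i\|_2^2\le\eta M.
$$

Here $\mathbf e_a$ is a unit vector. We call the distinct pools $h_1(i),\dots,h_m(i)$ the *main pools* of $i$. Write $b^2=T_j(\lambda)$, so that $b^2\le rE_j$.

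If $m\ge1$, give each pool a random type in $[m]$, and keep the specimens for which $h_l(i)$ has type $l$ for every $l$. Some assignment keeps a fraction at least $m^{-m}$ of $I$. Fix it, and call the smaller class $I$ again.

Conditions (4) have three consequences.

- Main pools have $g_a\le tL/(n\eta)\to0$.
- A pool is main for at most $nL/(t\eta^2)$ members of $I$.
- For $i\in I$, Markov's inequality gives

$$
\Pr\big(\langle\alpha_i,\alpha(X\setminus\{i\})\rangle>1/L\big)\le kL^2/t=o(1). \tag{5}
$$

When the inner product in (5) is at most $1/L$, the other carriers add only $o(1)$ to the amplitude of each main pool of $i$.

Let $\mu=\alpha(X)$. By Lemma 1(a) and Markov's inequality, conditionally on $X$,

$$
\|\mu-\mu'\|_2^2\le2\eta Ms\quad\Longrightarrow\quad \Pr\big(P_\mu(Y)>n^{\delta s}P_{\mu'}(Y)\big)\le n^{-3s}. \tag{6}
$$

**Step 2: all cases except $j=1$, $\theta+\tau>1$.** Scale the numbers in (3) by $b/\sqrt{E_j}$. This gives $y,z\ge0$ with

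$$
y+z=b,\qquad z^2\le r\theta,\qquad y^2+(j-1)z^2\le r\Delta_j.
$$

Put $\sigma=\theta-z^2-\delta>0$ and $s=\lceil n^\sigma\rceil$.

Call a carrier $c\in I$ *regular* if its inner product in (5) is at most $1/L$. Whp there are $\Omega(k)$ regular carriers. Their main pools are disjoint. Call a regular carrier *faint* if

$$
\xi_{h_l(c)}\in[-z\lambda_l/b-\eta,\ -z\lambda_l/b]\qquad\text{for all }j<l\le m.
$$

If $b=0$, this condition is empty. Given $X$, regular carriers are faint independently, each with probability $n^{-z^2+o(1)}$. So whp there is a set $B$ of $s$ faint carriers. Define

$$
\mu'=\mu-\sum_{c\in B}d_c,\qquad \omega(B)=\sum_{c\in B}\sum_{l\le\min(j,m)}\lambda_l\mathbf e_{h_l(c)},\qquad \mu''=\alpha(X\setminus B)+\omega(B).
$$

Regularity gives $\|\mu-\mu'\|_2^2\le s(\eta M+1/L)$. Apply (6) to all sets of $s$ regular carriers, of which there are at most $n^s$. Whp $P_\mu(Y)\le n^{\delta s}P_{\mu'}(Y)$ for all of them, and in particular for $B$.

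The vectors $\mu'$ and $\mu''$ differ only in the pools $a=h_l(c)$ with $c\in B$ and $l>j$. In such a pool, $0\le\mu_a-\mu'_a\le\eta+o(1)$ and $\mu'_a-\mu''_a=\lambda_l$. By Lemma 1(b), its contribution to $L^{-1}\log(P_{\mu'}/P_{\mu''})$ is at most $\lambda_l^2+2\lambda_l(\xi_a+\eta)+o(1)$. The sum over the pools of one faint carrier is at most

$$
b^2-2bz+2\eta M+o(1)\le y^2-z^2+\delta.
$$

Hence whp there is a set $B\subseteq X\cap I$ of size $s$, with disjoint main pools, such that

$$
P_{\alpha(X)}(Y)\le n^{(y^2-z^2+2\delta)s}\,P_{\alpha(X\setminus B)+\omega(B)}(Y). \tag{7}
$$

We now bound the probability that such a set exists and the decoder is correct. For each output, only one value of $X$ contributes. Its prior probability is at most $(2k/n)^s$ times that of $X\setminus B$. The vector $\omega(B)$ has at most $\binom ts^j\le(et/s)^{js}$ possible values. Use (7), and then sum over all outputs, all values of $X\setminus B$ and all values of $\omega(B)$. The probability is at most

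$$
\Big[\frac{2k}{n}\;n^{y^2-z^2+2\delta}\Big(\frac{et}{s}\Big)^j\Big]^s.
$$

The exponent of $n$ inside the bracket is

$$
-\Delta_j+y^2+(j-1)z^2+(j+2)\delta+o(1)\le-\delta+o(1).
$$

So the success probability tends to zero.

**Step 3: the case $j=1$, $\theta+\tau>1$.** We show that the posterior probability of the true set tends to zero whp. This suffices, because the probability that a decoder is correct while that posterior is at most $\gamma$ is itself at most $\gamma$.

Partition $I$ according to $h_1$, using a single class if $m=0$. Cut each class into *teams* of size $N=\lfloor|I|/(2t)\rfloor$ and discard the leftovers. There are at least $t$ teams.

Let $\zeta_a=-\xi_a$ if $a$ is a main pool of a carrier in $I$, and let $\zeta_a=\xi_a$ otherwise. By symmetry, the $\zeta_a$ are independent normal variables and are independent of $X$. A pool of type $l\ge2$ is *blurred* if $\zeta_a\in[\lambda_l/2,\lambda_l/2+\eta]$. A specimen is blurred if all its main pools of type at least 2 are blurred. This has probability $Q=n^{-b^2/4+o(1)}$.

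Let $W$ count the blurred specimens that have a blurred teammate. Consider one team, and let $p$ be the probability that it has a blurred member. Its expected contribution to $W$ is at least $NQ-p$. It is also at least $(N-1)Qp$, because increasing events of independent bits are positively correlated (Harris's inequality [17]). Use the first bound if $p\le NQ/2$ and the second otherwise. This gives

$$
\mathbb EW\ge\tfrac14\,t\min(NQ,N^2Q^2)\ge n^{1-r\theta-o(1)}.
$$

The last step uses $b^2\le2r(\theta+1-\tau)$ and $1-\tau<\theta$.

Let $W^a$ be the value of $W$ when pool $a$ is declared not blurred. Then $0\le W-W^a\le2nL/(t\eta^2)$. Each counted specimen is certified by at most $2m$ blurred pools, so $\sum_a(W-W^a)\le2mW$. The Efron–Stein inequality [17] yields

$$
\operatorname{Var}W\le\mathbb E\sum_a(W-W^a)^2=O(nL/t)\,\mathbb EW=o\big((\mathbb EW)^2\big).
$$

Thus $W\ge n^{1-r\theta-o(1)}$ whp.

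Condition on $\zeta$, and choose a blurred teammate $f$ for each counted specimen $c$. Call $c$ *useful* if $c\in X$, $f\notin X$, and both $\alpha_c$ and $\alpha_f$ have inner product at most $1/L$ with $\alpha(X\setminus\{c,f\})$. The number of counted carriers is $\mathrm{Bin}(W,k/n)$. By (5), the expected number of these that are not useful is $o(Wk/n)$. So whp at least $n^{(1-r)\theta-o(1)}$ specimens are useful.

For a useful $c$, put $\mu'=\mu-d_c+d_f$ and $\mu''=\mu-\alpha_c+\alpha_f$. Apply (6) with $s=1$ to all pairs consisting of a carrier and a non-carrier in $I$. Whp $P_{\mu'}(Y)\ge n^{-\delta}P_\mu(Y)$ for every such pair.

The vectors $\mu'$ and $\mu''$ differ only in pools $h_l(c)\ne h_l(f)$, where necessarily $l\ge2$. In these pools $\xi_{h_l(c)}\le-\lambda_l/2$ and $\xi_{h_l(f)}\ge\lambda_l/2$. By Lemma 1(b), each contributes at least $-2\eta\lambda_l-o(1)$ to $L^{-1}\log(P_{\mu''}/P_{\mu'})$. Hence $P_{\mu''}(Y)\ge n^{-2\delta}P_\mu(Y)$.

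Exchanging $c$ for $f$ leaves the prior unchanged, and different useful specimens give different sets. The posterior of $X$ is therefore at most $n^{2\delta-(1-r)\theta+o(1)}\to0$. ∎

*Proof of Theorem 5(a).* Choose $\ell$ and $r<1$ with $\limsup\sqrt C<\ell$ and $\ell/\sqrt r<\Lambda_w$. By (1), $\Omega(n)$ specimens have $\|\alpha_i\|_1\le\ell$. For each of them the profile of $\alpha_i/\sqrt r$ is not admissible, so $T_j<rE_j$ for some $j<w_*$. Along subsequences, one value of $j$ serves $\Omega(n)$ specimens, and Theorem 6 applies. ∎

### B. A Light Design with Unequal Windows

Let $\lambda$ be a profile with $w$ positive entries. The design $\mathcal D(\lambda)$ is built as follows.

1. Form $w$ query groups. Group $l$ has $q_l=(1+o(1))\,t\lambda_l/\|\lambda\|_1$ pools, with $\sum_lq_l\le t$.
2. Place each specimen in one uniformly random pool of each group, independently.
3. Mix the members of each pool in equal shares.
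4. Sequence every pool to depth $\beta=\lfloor\kappa L\|\lambda\|_1^2n^2/t^2\rfloor$.

The cost is $\|\lambda\|_1^2+o(1)$. Whp all pools of group $l$ have $(1+o(1))n/q_l$ members, so each member has amplitude $\lambda_l+o(1)$.

The *windows* $q_l$ may be chosen to be distinct primes. Step 2 then amounts to giving each specimen a random label modulo $q_1\cdots q_w$ and pooling by residues. This is the Chinese remainder rule of [1], with random labels in place of consecutive ones.

**Theorem 7.** *Suppose that $w>w_*$ and that $T_j(\lambda)>E_j$ for all $0\le j\le w_*$. Then, for the design $\mathcal D(\lambda)$, the linear program of Section IV has the indicator of $X$ as its unique optimum whp.*

We prove this in Section IV. It implies Theorem 5(b): take a nearly optimal admissible profile, pad it to length $w$, and add a small constant to every entry.

### C. Choosing the Query Windows

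The next lemma proves Theorem 5(c) and evaluates $\Lambda$ in part of the range.

**Lemma 8.** *The infimum defining $\Lambda$ is attained by a finite profile. Moreover,*

$$
\Lambda\ge\sqrt{E_1}+\sqrt{\max(E_1,E_0-E_1)}, \tag{8}
$$

*with equality when $\tau\ge(1+\theta)/2$. In particular, $\Lambda^2\ge8\theta$.*

*Proof.* Let $J$ be the largest integer below $w_*$. An admissible profile with $\|\lambda\|_1\le\Lambda+1$ has $\lambda_{J+1}\ge E_J/(\Lambda+1)$. Among the later entries, move squared mass from smaller to larger ones, without exceeding $\lambda_{J+1}$. This preserves $T_0,\dots,T_J$ and does not increase $\|\lambda\|_1$. In the end at most one positive entry is below $\lambda_{J+1}$, so there are at most $1+(\Lambda+1)^2/E_J$ positive entries. Compactness gives a minimizer.

For (8), let $b^2=T_1(\lambda)\ge E_1$. If $\lambda_1\ge b$, then $\|\lambda\|_1\ge\lambda_1+b$ and $\lambda_1^2\ge E_0-b^2$. If $\lambda_1<b$, then $b^2\ge E_0/2$ and $\|\lambda\|_1\ge\lambda_1+b^2/\lambda_1\ge2b$. In both cases

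$$
\|\lambda\|_1\ge b+\sqrt{\max(b^2,E_0-b^2)},
$$

and the right side increases with $b$. This proves (8).

When $\tau\ge(1+\theta)/2$, only $T_0$ and $T_1$ are constrained, and the two terms of (8) form an admissible profile. Finally, $E_1\ge2\theta$ by Lemma 3, so $\Lambda^2\ge4E_1\ge8\theta$. ∎

**Corollary 9.** *With $w>w_*$ equal windows and a common depth, the random design above has its threshold at cost*

$$
w^2\max_{0\le j<w_*}\frac{E_j}{w-j}.
$$

*Proof.* At cost $C$, all nonzero amplitudes are $\sqrt C/w+o(1)$ whp. Apply Theorems 6 and 7. ∎

For large $w$ this threshold equals $wE_0$. With the number of barcodes fixed, adding further equal query groups therefore raises the number of reads in proportion.

### D. Comparison to Adaptive Schedules

An adaptive schedule may choose the pool of each read after seeing all earlier reads. It uses at most $t$ distinct pools and at most $R$ reads.

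**Theorem 10.** *For adaptive schedules the threshold cost is $\theta$. Below it the success probability tends to zero. Above it, a bounded number of rounds succeeds whp.*

*Proof.* Suppose that $\limsup C<\ell^2<\theta$. Define the amplitudes by the final depths. The inequality in (1) holds for every run. So whp $\Omega(n)$ non-carriers end with $\|\alpha_i\|_2^2\le\ell^2$.

Fix $X$ and $i\notin X$, and follow the log-likelihood ratio of $X\cup\{i\}$ against $X$. Stop just before the first read that would raise $\|\alpha_i\|_2^2$ above $\ell^2$. A read in which $i$ has share $\varphi$ raises $\|\alpha_i\|_2^2$ by $\varphi^2/(\kappa L)$.

For $p,p'\in[\varepsilon,1/2]$, the Bernoulli divergence is at most $(p-p')^2/(2\varepsilon(1-\varepsilon))$. So the increment of the log-likelihood ratio has conditional mean at least $-\varphi^2/\kappa$. Its conditional variance is $O(\varphi^2)$. By Chebyshev's inequality, the stopped value is at least $-\ell^2L-L^{2/3}$ with probability $1-o(1)$.

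Whp this fails for only $o(n)$ specimens. Hence $\Omega(n)$ sets $X\cup\{i\}$ have posterior odds at least $(k/n)n^{-\ell^2-o(1)}$ against $X$. These odds sum to at least $n^{\theta-\ell^2-o(1)}\to\infty$, so the screen fails whp.

For the upper bound, fix a small $\delta>0$. Split the specimens evenly into $\lfloor(1-\delta)t\rfloor$ pools, and choose the depth $\beta$ so that each amplitude is $\sqrt\theta+2\delta+o(1)$. This round costs $(\sqrt\theta+2\delta)^2/(1-\delta)+o(1)$.

Retain pool $a$ if $Y_a\ge\beta(\varepsilon+g_a\delta)$. By Chernoff's bound, a pool with a carrier is lost with probability at most $n^{-(\sqrt\theta+\delta)^2+o(1)}$. A pool without one is retained with probability at most $n^{-\delta^2+o(1)}$. So whp all carriers are retained, among at most $n^{1-\gamma}$ specimens for some $\gamma>0$.

In each later round, split the retained specimens evenly into at most $t/L$ pools, of size at most $N$. By Hoeffding's inequality, $O(N^2L)$ reads decide whether a pool has a carrier, with error probability $n^{-2}$. Retain the positive pools. The next value of $N$ is at most $\lceil Nn^{\theta-\tau+o(1)}\rceil$, so after boundedly many rounds the specimens are tested individually. These rounds use $o(t)$ pools and $o(n^2/t)$ reads. ∎

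Adaptivity therefore leaves the order $(n^2/t)\log n$ unchanged. It saves exactly the factor $\Lambda^2/\theta$, which is at least 8.

## IV. RECONSTRUCTION ALGORITHM

### A. Decoding by Linear Programming

For a pool $a$ of $\mathcal D(\lambda)$ and an integer $0\le N\le|a|$, put

$$
\psi_a(N)=-\frac1L\log\Pr(Y_a\mid a\text{ contains }N\text{ carriers}).
$$

This sequence is convex in $N$. Extend it to real $N$ by linear interpolation. The decoder minimizes

$$
F(x)=(1-\theta)\sum_ix_i+\sum_a\psi_a\Big(\sum_{i\in a}x_i\Big)\qquad\text{over }x\in[0,1]^n.
$$

This is a linear program with $O(n)$ variables and constraints.

The following properties hold whp, and we assume them in the analysis:

$$
|X|\le2k,\qquad \max_a|\xi_a|\le2,\qquad \sum_an^{\xi_a^2}\le tL. \tag{9}
$$

The last follows from $\mathbb E[n^{\xi_a^2};\,|\xi_a|\le2]=O(\sqrt L)$.

Let $N_a$ be the true number of carriers in pool $a$. Since $k/t$ is polynomially small, whp all $N_a$ are bounded by a constant. For $a$ in group $l$, define

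$$
\pi_a^\pm=2\lambda_l\xi_a\pm\lambda_l^2.
$$

Lemma 1(b) gives, uniformly in $a$,

$$
\psi_a(N_a+1)-\psi_a(N_a)=-\pi_a^-+o(1),\qquad \psi_a(N_a-1)-\psi_a(N_a)=\pi_a^++o(1). \tag{10}
$$

The second formula is needed only when $N_a\ge1$.

### B. A Margin and a Counting Bound

**Lemma 11.** *Under the hypotheses of Theorem 7 there is $\gamma>0$ with the following property. Let $J\subseteq[w]$, $j=|J|$ and $b^2=\sum_{l\notin J}\lambda_l^2$. Then, for all $\sigma\in[0,\theta]$ and all real $z$,*

$$
\max\big\{z^2-(\theta-\sigma),\ \ z^2+(b-z)^2-(\theta-\sigma)-\nu_j(\sigma)\big\}\ge\gamma.
$$

*Proof.* If the maximum were at most zero, then $y=b-z$ would solve (2). This would force $j\le w_*$ and $b^2\le E_j$, whereas $b^2\ge T_j(\lambda)>E_j$. The maximum is continuous and tends to infinity with $|z|$. Compactness gives a positive lower bound. ∎

The next lemma limits how strongly a set of specimens can concentrate on a small or unusually noisy set of pools.

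A *ranked set* $H$ of pools is a disjoint union of blocks $H_0,H_1,\dots$, where $|H_p|=2^p$ except that the last block may be smaller. For $a\in H_p$, put $m_a=L^{-1}\log(t/2^p)$. Define

$$
\chi_a=\begin{cases}\max(m_a,\xi_a^2),&a\in H,\\ \xi_a^2,&a\notin H,\end{cases}\qquad \chi(i)=\sum_{a\ni i}\chi_a,\qquad z_i=\Big(\sum_{a\ni i}\xi_a^2\Big)^{1/2}.
$$

**Lemma 12.** *Fix $\delta>0$. Whp $\sum_{c\in X}n^{z_c^2}\le n^{\theta+\delta}$. Whp, moreover, all $A\subseteq X$, $B\subseteq[n]\setminus X$ and ranked sets $H$ satisfy*

$$
\sum_{a\in H}(\xi_a^2-m_a)+\sum_{i\in A\cup B}\chi(i)\le\frac1L\log\left[\binom{|X|}{|A|}\binom n{|B|}\right]+\delta\,(|A|+|B|+|H|). \tag{11}
$$

*Proof.* Condition on $X$ and $\xi$ satisfying (9). The placements of the specimens remain independent and uniform. For a fixed $H$,

$$
\sum_an^{\chi_a}\le t(1+\log_2t)+tL.
$$

Each group has $\Omega(t)$ pools, so $\mathbb E\,n^{\chi(i)}\le L^{2w}$ for large $n$. Taking $H$ empty and applying Markov's inequality proves the first claim.

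Next, sum over all ranked sets of a given size:

$$
\sum_H\prod_{a\in H}n^{\xi_a^2-m_a}\le\prod_p\frac{(2^pL)^{|H_p|}}{|H_p|!}\le L^{|H|}\prod_pe^{2^p}\le(e^2L)^{|H|}.
$$

Let $Z$ denote the left side of (11). Fix the three sizes, and let $s\ge1$ be their sum. By independence,

$$
\mathbb E\sum_{A,B,H}n^Z\le\binom{|X|}{|A|}\binom n{|B|}L^{2ws}.
$$

By Markov's inequality, (11) fails for some triple with probability at most $\sum_{s\ge1}(s+1)^2(L^{2w}n^{-\delta})^s=o(1)$. ∎

### C. Proof of Theorem 7

Take $\gamma$ from Lemma 11 and put $\delta=\gamma/(10(w+1))$. Assume (9), (10) and the conclusions of Lemma 12. All error terms below are uniform.

Write a feasible point as $x=\mathbf 1_X-u+v$, where $u\ge0$ is supported on $X$ and $v\ge0$ is supported off $X$. Put

$$
U_a=\sum_{c\in a}u_c,\qquad V_a=\sum_{f\in a}v_f,\qquad D=\|u\|_1+\|v\|_1.
$$

We show that $F(x)-F(\mathbf 1_X)\ge\gamma D/2$.

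**Step 1: prices and level sets.** Order the pools with $U_a>0$ by decreasing $U_a$, and cut the list into blocks of sizes $1,2,4,\dots$. This defines $m_a$ for those pools. Let the *price* $\pi_a$ be the point of $[\pi_a^-,\pi_a^+]$ nearest to $m_a$. If $U_a=0$, let $\pi_a=\pi_a^-$.

By convexity and (10), up to an error $o(U_a+V_a)$, the change in $\psi_a$ is at least

$$
\begin{aligned}
\pi_a^+(U_a-V_a)_+-\pi_a^-(V_a-U_a)_+
&\ge\pi_aU_a-\pi_a^-V_a-(\pi_a-\pi_a^-)\min(U_a,V_a)\\
&\ge\pi_aU_a-\pi_a^-V_a-(\pi_a-\pi_a^-)\sum_{f\in a}\min(U_a,v_f).
\end{aligned}
$$

For $h>0$, define

$$
A(h)=\{c:u_c>h\},\qquad B(h)=\{f:v_f>h\},\qquad H(h)=\{a:U_a>h\}.
$$

The set $H(h)$ is an initial segment of the list, so it is a ranked set with the same values $m_a$. It contains every pool of every member of $A(h)$. Define the gains

$$
G_c=\sum_{a\ni c}\pi_a-(1-\theta),\qquad G_f(h)=1-\theta-\sum_{\substack{a\ni f\\a\in H(h)}}\pi_a-\sum_{\substack{a\ni f\\a\notin H(h)}}\pi_a^-.
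$$

Summing the bound above over the pools gives

$$
F(x)-F(\mathbf 1_X)\ge\int_0^\infty\Big[\sum_{c\in A(h)}G_c+\sum_{f\in B(h)}G_f(h)\Big]dh-o(D). \tag{12}
$$

At each level where the three sets are not all empty, put

$$
s=|A(h)|+|B(h)|+|H(h)|,\qquad \sigma=\min(\theta,L^{-1}\log s),\qquad \theta'=\theta-\sigma.
$$

Then $\int s\,dh\le(w+1)D$. Since $|H(h)|\le\min(s,2wk)$, every $a\in H(h)$ has

$$
m_a\ge\tau-\sigma-o(1). \tag{13}
$$

**Step 2: the gain of a carrier.** Let $c\in A(h)$. Each of its pools has $\pi_a\ge\min(m_a,\pi_a^+)$. Let $J$ be the set of groups in which this minimum is $m_a$, and define $j$ and $b$ as in Lemma 11. By (13) and Cauchy–Schwarz,

$$
G_c\ge j(\tau-\sigma)+b^2-2bz_c-(1-\theta)-o(1).
$$

Equivalently,

$$
G_c+2(z_c^2-\theta')\ge z_c^2+(b-z_c)^2-\theta'-\nu_j(\sigma)-o(1).
$$

If $z_c^2\le\theta'+2\delta$, Lemma 11 shows that the right side is at least $\gamma-o(1)$. By the first claim of Lemma 12, at most $n^{\sigma-\delta}\le sn^{-\delta}$ carriers violate this condition. Each of them contributes a bounded amount. Therefore

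$$
\sum_{c\in A(h)}\big[G_c+2(z_c^2-\theta')\big]\ge\gamma|A(h)|-o(s). \tag{14}
$$

**Step 3: the gain of a non-carrier.** Let $f\in B(h)$. Now let $J$ be the set of groups in which the pool $a$ of $f$ lies in $H(h)$ and has $m_a>\pi_a^-$. Define $j$ and $b$ as before.

Let $S$ be the sum of $m_a$ over these pools. Let $y\ge0$ be the Euclidean norm of the noise in the other pools of $f$. Put $\nu=1-\sigma-S$. By (13), $\nu\le\nu_j(\sigma)+o(1)$.

We have $\pi_a\le\max(m_a,\pi_a^-)$. We also have $\chi(f)\ge S+y^2$, where $\chi$ refers to $H(h)$. Hence

$$
G_f(h)+2(\chi(f)-1+\sigma)_+\ge\nu-\theta'+b^2-2by+2(y^2-\nu)_+.
$$

If $y^2<\nu$, raising $y$ to $\sqrt\nu$ does not increase the right side. So we may assume $y^2\ge\nu$. With $z=b-y$, the right side then equals $y^2+z^2-\theta'-\nu$. This is at least $z^2-\theta'$, and it is also at least $z^2+(b-z)^2-\theta'-\nu_j(\sigma)-o(1)$. Lemma 11 gives

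$$
G_f(h)+2(\chi(f)-1+\sigma)_+\ge\gamma-o(1). \tag{15}
$$

**Step 4: the correction terms.** Apply (11) to $A(h)$, to $H(h)$, and to those $f\in B(h)$ with $\chi(f)>1-\sigma$. Use $\binom Np\le(N/s)^pe^s$, and use $\chi(c)\ge\sum_{a\ni c}m_a$ for $c\in A(h)$. We obtain

$$
\sum_{a\in H(h)}(\xi_a^2-m_a)+\sum_{c\in A(h)}\sum_{a\ni c}m_a+\sum_{f\in B(h)}(\chi(f)-1+\sigma)_+\le\theta'|A(h)|+2\delta s.
$$

Integrate over $h$. The first two sums give $\sum_aU_a(\xi_a^2-m_a)$ and $\sum_aU_am_a$. The terms $m_a$ cancel, leaving $\sum_aU_a\xi_a^2=\sum_cu_cz_c^2$. Thus

$$
\int_0^\infty\Big[\sum_{c\in A(h)}(z_c^2-\theta')+\sum_{f\in B(h)}(\chi(f)-1+\sigma)_+\Big]dh\le2\delta(w+1)D. \tag{16}
$$

Combining (12), (14), (15) and (16) gives

$$
F(x)-F(\mathbf 1_X)\ge\big(\gamma-4\delta(w+1)-o(1)\big)D\ge\gamma D/2.
$$

So $\mathbf 1_X$ is the unique minimizer. ∎

## V. NUMERICAL VALUES

Table I evaluates the asymptotic formulas; it does not report simulations. In the variables $\lambda_l^2$, the problem of Definition 4 minimizes a concave increasing function over a polyhedron, so it is enough to compare vertices. The first row has $t\approx\sqrt n$, as in [1]. In the other rows, weight two is optimal among all weights by Lemma 8.

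**TABLE I. Threshold values of the cost $Rt/(\kappa n^2\log n)$**

| $\theta$ | $\tau$ | $w$ | $\Lambda_w^2$ | Ratio of windows | Five equal windows | Adaptive |
|---|---|---|---|---|---|---|
| 0.20 | 0.50 | 3 | 6.26 | 1.16 : 1.16 : 1 | 10.47 | 0.20 |
| 0.25 | 0.75 | 2 | 4.49 | 1.12 : 1 | 11.25 | 0.25 |
| 0.25 | 0.90 | 2 | 4.30 | 1.54 : 1 | 11.25 | 0.25 |
| 0.50 | 0.80 | 2 | 5.83 | 1.04 : 1 | 14.57 | 0.50 |
| 0.64 | 0.90 | 2 | 6.47 | 1.09 : 1 | 16.20 | 0.64 |

## VI. CONCLUSION

We have determined the least number of reads for an exact carrier screen on the compositional channel, as a function of the prevalence, the number of barcodes, the weight and the error rate. The product of barcodes and reads must be of order $n^2\log n$, even for adaptive schedules. The tail conditions $T_j\ge E_j$ take the place of disjunctness. They are necessary for every design of bounded cost, and their strict form is sufficient for a light random design with a polynomial-time decoder.

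The results are asymptotic and concern two alleles with a fixed positive error rate. They do not cover constant prevalence or the boundary $\tau=\theta$, and we have not shown achievability at $w=w_*$. We also leave open whether consecutive labels, as in the original light Chinese design, can replace the random ones.

## APPENDIX: PROOF OF LEMMA 1

(a) For $p,p'\in[\varepsilon,1/2]$, consider

$$
p\,(p/p')^K+(1-p)\big((1-p)/(1-p')\big)^K.
$$

This function is smooth. At $p'=p$ it equals 1 and its derivative in $p'$ vanishes. So it is at most $\exp(O((p-p')^2))$, with a constant depending only on $K$ and $\varepsilon$. Multiply over all reads and use $\beta_ag_a^2=2\varepsilon(1-\varepsilon)L$.

(b) Drop the index $a$, and write a possible count as $\beta(\varepsilon+gs)$. For bounded $s$ and $\mu$, Stirling's formula and the quadratic expansion of the Bernoulli divergence give, uniformly,

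$$
P_\mu\big(\beta(\varepsilon+gs)\big)=\beta^{-1/2}\,n^{-(s-\mu)^2+o(1)}. \tag{17}
$$

Fix $z>0$. Each of the events $s\ge\mu+z$ and $s\le\mu-z$ has probability $n^{-z^2+o(1)}$. The upper bound is Chernoff's. The lower bound follows by summing (17) over a short interval of values of $s$, which contains $\Theta(\sqrt{\beta L})$ counts.

The tails of $\xi$ have the same exponents. Comparing the two laws on an arbitrarily fine finite grid shows that the quantile coupling has $s=\mu+\xi+o(1)$, uniformly for $|\xi|\le K$. Substitute this value into (17) for $\mu$ and for $\mu'$, and divide. ∎
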